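# A Characterization of Steady-State-Preserving Cooperative Control for Equilibrium-Independent Passive-Short Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Static input-output transformations passivize passive-short agents, but they move the steady states of the network. This paper determines when the steady states can be kept. We consider MIMO agents whose steady-state relations are $C^1$ graphs over $u+gy$ for some $g>0$, under a mild nondegeneracy condition. The edge controllers are static, convex, and anchored to a leader. Compensators are $C^1$, finite-dimensional and time-invariant, have no hidden mode at zero, and are chosen before the edge controllers. We prove that some compensator drives every such network to its set of original steady states if and only if the relations are all monotone, all of potential type, or all of flow type. The last two classes correspond to the two dual, possibly non-convex, network optimization problems. In every other case there are three agents for which each compensator, even a centralized one, admits a network whose only equilibrium is exponentially unstable. Under strict versions of the three conditions and a strict dissipation inequality, a first-order linear filter suffices on every graph.

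## I. Introduction

Passivity allows the agents of a network to be designed without knowing how they will be connected [1]. For maximal equilibrium-independent passive agents and controllers, with suitable strictness, a diffusively-coupled network converges. Its limit solves two dual convex problems, the optimal potential problem and the optimal flow problem [2]–[4].

Sharf, Jain and Zelazo [5] extended this theory to SISO equilibrium-independent passive-short (EIPS) agents. They make the steady-state relation monotone by a linear transformation of the input and output, and show that this transformation passivizes the agent. The new network converges, but to the steady state of a different problem. For example, an agent with several potential wells loses all but one of them. They also exhibit an agent with no integral function, for which neither original optimization problem can be written down.

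It is natural to ask whether a better compensator would avoid these losses. We show that the answer depends only on the steady-state relations, and we give the exact condition.

### A. Literature Review

Static passivizing transformations are constructed in [5]–[8] and classified in [9]. In general they change the steady states. Dynamic multipliers give sufficient plug-and-play conditions for linear power grid models [10]. Converse passivity theorems such as [11] concern a given system, and do not ask which steady-state relations admit some convergent dynamics.

The mechanisms behind our positive results are classical: monotonicity [12], and the potential functions of reciprocal circuits and counterclockwise systems [13], [14]. Our filter is of washout type [15]. Its analysis uses time-scale separation, as in low-gain integral control [16], and the forward-backward envelope [17].

The closest negative results are of two kinds. The sign of a determinant can show that a particular operating point is unstable regardless of the dynamics [15], [18]. In game theory, every uncoupled learning rule in certain classes fails on some game with a unique equilibrium [19], [20]. Neither gives a classification. Our proof replaces the determinant by the fundamental group of the general linear group, a tool familiar from bifurcation theory [21]. It also uses maps whose derivative varies slowly on a logarithmic scale, as in [22].

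### B. Contributions

Theorem 1 characterizes the nondegenerate libraries of resolvable relations for which all anchored networks can be driven to their original steady states by a smooth compensator. These terms are defined in Sections II and III. There are exactly three cases, and in each a local compensator works. Outside them, even a centralized nonlinear compensator fails on three agents. Thus, in this setting, a non-monotone library can be handled exactly when it falls under one of the two network optimization problems. In particular, the change of steady states in [5] is unavoidable for the agent without an integral function.

Theorem 2 treats the strict versions of the three cases, for strictly dissipative agents and arbitrary static convex controllers. It uses a linear filter that needs only bounds on the agent. In the two non-monotone cases, the isolated equilibria that are asymptotically stable are precisely the local minimizers of the original non-convex problem.

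Section II gives background, and Section III states the problem and the main theorem. Sections IV and V prove its two directions. Section VI presents the filter, and Section VII gives two case studies.

*Preliminaries.* We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the induced norm, and $\Gamma^\star$ for the Legendre transform of a convex function $\Gamma$. We use two standard facts. First, the loop $\phi\mapsto\operatorname{diag}(\mathrm{Rot}_\phi,I)$, where $\mathrm{Rot}_\phi$ is planar rotation by $\phi\in[0,2\pi]$, is not contractible among real invertible matrices. Second, if an equilibrium of a $C^1$ vector field has an eigenvalue with positive real part, then the initial conditions converging to it have measure zero. This follows from the center-stable manifold theorem [23, Thm. III.7].

## II. Background

### A. Equilibrium-Independent Shortage of Passivity

An agent is a system $\dot x=f(x,u)$, $y=h(x,u)$ with $u,y\in\mathbb R^d$. Its steady-state relation $k$ is the set of its equilibrium pairs $(\mathrm u,\mathrm y)$.

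**Definition 1.** A relation $k$ is *resolvable* with gain $g>0$ if there is a $C^1$ map $R:\mathbb R^d\to\mathbb R^d$ such that
$$k=\{(U(v),R(v)):v\in\mathbb R^d\},\qquad U(v)=v-gR(v).$$
A *library* is a set of resolvable relations of the same dimension, each with a specified gain. It is *nondegenerate* if $DR(v)$ is invertible for some member and some $v$.

Thus $v=\mathrm u+g\mathrm y$ is a global coordinate on $k$. Theorem 1 needs only this property. It follows from the next assumption, a strict MIMO form of the EIPS property of [5].

**Assumption 1.** The maps $f,h$ are $C^1$ and the agent has an equilibrium. There are constants $c_1,c_2,c_3>0$ and $\rho,\nu$ with $\rho\nu<1/4$ such that each equilibrium $(\mathrm x,\mathrm u,\mathrm y)$ has a $C^1$ storage function with $c_1|x-\mathrm x|^2\le S\le c_2|x-\mathrm x|^2$ and
$$\dot S\le-c_3|x-\mathrm x|^2+(u-\mathrm u)^\top(y-\mathrm y)-\rho|y-\mathrm y|^2-\nu|u-\mathrm u|^2 .$$
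A gain $g>0$ with $g+\rho+\nu g^2>0$ is fixed, and $u=v-gh(x,u)$ has a unique solution $u$, which is $C^1$ in $(x,v)$.

A gain satisfying the inequality always exists. Take $g$ large if $\nu\ge0$, and $g=-1/(2\nu)$ otherwise. The last requirement is automatic when there is no feedthrough.

**Lemma 1.** *Under Assumption 1, apply $u=v-gy$. Each constant $v$ gives exactly one equilibrium $\chi(v)$, which is exponentially stable. The relation $k$ is resolvable, and $\chi,R$ are $C^1$ and Lipschitz. There is $\ell>0$ such that, for every $C^1$ signal $v$ and all $T\geq0$,*
$$\int_0^T\!\big(|x-\chi(v)|^2+|y-R(v)|^2\big)\le\ell^2\Big(|x(0)-\chi(v(0))|^2+\int_0^T\!|\dot v|^2\Big).\tag{1}$$
*The agent is input-to-state stable about each equilibrium, and $x-\chi(v)\to0$ whenever $\dot v\to0$.*

The proof is in the appendix.

### B. Three Types of Steady-State Relations

**Definition 2.** A resolvable relation is of one of the following types if $P=DR(v)$ satisfies the corresponding condition for all $v$. It is *strictly* of that type if the strict condition holds for all $v$ with one $\alpha\in(0,1)$.

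| Type | Condition | Strict condition |
|---|---|---|
| monotone | $\Vert 2gP-I\Vert\le1$ | $\Vert 2gP-I\Vert\le1-\alpha$ |
| potential | $P=P^\top\succeq0$ | $P=P^\top\succeq\alpha I$ |
| flow | $P=P^\top$, $I-gP\succeq0$ | $P=P^\top$, $I-gP\succeq\alpha I$ |

The first condition is ordinary monotonicity of $k$, because increments along $k$ satisfy
$$4g\,\Delta U^\top\Delta R=|\Delta v|^2-|2g\Delta R-\Delta v|^2.\tag{2}$$

In the other two cases $R=\nabla\Psi$ for some $\Psi$. The functions
$$\hat K^\star=v^\top R-\Psi-\tfrac g2|R|^2,\qquad \hat K=U^\top R-\hat K^\star$$
of $v$ then satisfy $d\hat K^\star=U^\top dR$ and $d\hat K=R^\top dU$.

For strict potential type, $R$ is a diffeomorphism and $K^\star=\hat K^\star\circ R^{-1}$ has gradient $k^{-1}$. For strict flow type, $U$ is a diffeomorphism and $K=\hat K\circ U^{-1}$ has gradient $k$. These are the integral functions of [3], [5]. They need not be convex, and the star on $K^\star$ is only notation.

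### C. Diffusively-Coupled Network Model

The graph has vertices $0,1,\dots,n$. Vertex $0$ is a leader with output zero, and the others carry agents from the library. An edge $e=(i,j)$ measures $\zeta_e=y_i-y_j$ and returns $\mu_e=\nabla\Gamma_e(\zeta_e)$, where $\Gamma_e$ is convex. With $\Gamma(y)=\sum_e\Gamma_e(\zeta_e)$, diffusive coupling reads $u=-\nabla\Gamma(y)$.

We stack $U$ and $R$ over the agents, sum the integral functions, and put $\mathbf g=\operatorname{diag}(g_iI_d)$. The *steady states* are the solutions $v$ of
$$U(v)+\nabla\Gamma(R(v))=0.\tag{3}$$
For strict potential type and strict flow type, respectively, they correspond to the critical points of
$$\text{(OPP)}\quad\min_y\ K^\star(y)+\Gamma(y),\qquad\qquad\text{(OFP)}\quad\min_u\ K(u)+\Gamma^\star(-u).$$

**Definition 3.** A network is *anchored* if the $\Gamma_e$ are $C^2$, $\Gamma$ is strongly convex, and $\nabla\Gamma(y)-\mathbf gy$ is bounded.

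In an anchored network, (3) is the fixed-point equation of the bounded map $v\mapsto\mathbf gR(v)-\nabla\Gamma(R(v))$. Hence a steady state exists by Brouwer's theorem.

## III. Motivation and Problem Formulation

**Example 1.** The three motivating agents of [5] have the following relations.

- $k_1$: $\mathrm u=\mathrm y^3-\mathrm y$. With $g=2$, it is of potential type only.
- $k_2$: $\mathrm y=\mathrm u^3-\mathrm u$. With $g=1/2$, it is of flow type only.
- $k_3$: $\mathrm u=2\sigma-\sigma^3$, $\mathrm y=\sigma^3-\sigma$. With $g=3/2$, we get $v=(\sigma+\sigma^3)/2$, and $R'$ ranges over $[-2,2)$. It is of none of the three types.

We want to place a compensator between the agents and the network without changing any steady state. Let $(\tilde u,\tilde y)$ be the signals presented to the network. We describe the agents and the compensator together as one system.

**Definition 4.** A *design* for $k_1,\dots,k_n$ is a $C^1$ system
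$$\dot\xi=\mathsf f(\xi,\omega),\qquad(\tilde u,\tilde y)=\mathsf h(\xi,\omega),\qquad \xi\in\mathbb R^N,\ \omega\in\mathbb R^{nd},$$
with the following properties.

- **(T)** $D\mathsf f$ has full row rank on $\{\mathsf f=0\}$, and $\mathsf h$ maps this manifold diffeomorphically onto $k_1\times\dots\times k_n$.
- **(W)** For each anchored network and each $\xi$, the equation $\tilde u+\nabla\Gamma(\tilde y)=0$ has a unique solution $\omega$, and its Jacobian in $\omega$ is invertible there.

A *local* design assigns one such system to each member of the library, and uses their product in every network.

The free input $\omega$ may be $\tilde u$ itself. Condition (T) says that the steady-state relations are preserved, with no uncontrollable or unobservable mode at zero. Condition (W) is well-posedness. Together they make the closed loop a $C^1$ system whose equilibria correspond bijectively to the solutions of (3).

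A design may have any order, use exact models, and exchange information among all agents. It may not depend on $\Gamma$.

**Theorem 1.** *For a nondegenerate library, the following are equivalent.*

*i) Its members are all monotone, or all of potential type, or all of flow type.*

*ii) There is a local design under which, in every anchored network, all trajectories are bounded and approach the set of equilibria.*

*iii) Every three members, with repetitions allowed, have a design with the following property. In each anchored network of these three with exactly one steady state, the equilibrium attracts a set of positive measure.*

*If i) fails, there are three members such that every design for them fails as follows. Some anchored network with $C^\infty$ controllers has exactly one steady state, and its closed-loop Jacobian there has a positive real eigenvalue.*

Clearly ii) implies iii). Section IV shows that i) implies ii). Section V proves the last assertion, which shows that iii) implies i).

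**Corollary 1.** *A SISO library satisfies ii) if and only if $R$ is nondecreasing for all members, or $U$ is nondecreasing for all members.*

*Proof.* For $d=1$, potential type means $R'\ge0$, flow type means $U'\ge0$, and monotone means both. A degenerate SISO library has $R'\equiv0$, and Section IV does not use nondegeneracy. ∎

So each of $k_1$ and $k_2$ can be handled alone, while the pair $\{k_1,k_2\}$ cannot, and neither can $k_3$.

**Remark 1.** The failing network depends on the design, and its controllers are in general nonlinear. Almost no trajectory converges in it, but we give no lower bound on the amplitude of the motion. Hybrid, stochastic and time-varying compensators are outside Definition 4.

## IV. Local Designs for the Three Types

*Proof that i) implies ii).* Give each agent the design
$$\dot v=\omega,\qquad\tilde u=U(v)+(1-\lambda)\omega,\qquad\tilde y=R(v)+\lambda\omega/g.\tag{4}$$
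Take $\lambda=\frac12$, $0$ or $1$ for monotone, potential or flow type, respectively. Condition (T) is immediate.

As a function of $\mathbf g^{-1}\omega$, the expression $\tilde u+\nabla\Gamma(\tilde y)$ has Jacobian $(1-\lambda)\mathbf g+\lambda\nabla^2\Gamma$. This is uniformly positive definite, so (W) holds. Moreover,
$$\dot v=-v+\tilde u+\mathbf g\tilde y.\tag{5}$$
Anchoring bounds $\tilde u+\mathbf g\tilde y$, so all trajectories are bounded.

*Monotone type.* Take increments from a steady state. For each agent,
$$\Delta\tilde u^\top\Delta\tilde y=\Delta U^\top\Delta R+\frac1{4g}\Big(\frac d{dt}|\Delta v|^2+|\dot v|^2\Big).$$
The left sides have nonpositive sum, since $\Gamma$ is convex. Hence $V=\sum_i|\Delta v_i|^2/g_i$ satisfies $\dot V\le-\sum_i|\dot v_i|^2/g_i$, and LaSalle's principle applies.

*Potential type.* The function $V=\hat K^\star(v)+\Gamma(R(v))$ satisfies
$$\dot V=(U-\tilde u)^\top DR\,\dot v=-\dot v^\top DR\,\dot v\le0.$$
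If $\dot V\equiv0$, then $DR\,\dot v\equiv0$, so $\tilde y$ and $\tilde u$ are constant. By (5), a solution with this property that is bounded on all of $\mathbb R$ is constant. LaSalle's principle applies again.

*Flow type.* Here $\tilde y=\nabla\Gamma^\star(-U)$. The function $V=\hat K(v)+\Gamma^\star(-U(v))$ satisfies
$$\dot V=(R-\tilde y)^\top DU\,\dot v=-\dot v^\top(\mathbf g^{-1}-DR)\dot v\le0.$$
If $\dot V\equiv0$, then $U$ is constant, so $\tilde u$ and $\tilde y$ are constant. We conclude as before. ∎

**Remark 2.** A physical agent satisfying Assumption 1 is attached to (4) by $u=v-gy$. By Lemma 1, (T) still holds and $(u,y)-(\tilde u,\tilde y)\to0$. This compensator requires the map $R$. Section VI removes that requirement in the strict cases.

**Remark 3.** Nondegeneracy cannot be omitted. The relation with $d=2$ and $R(v)=(v_2,0)$ is of none of the three types. Use (4) with $\lambda=0$. The vector $s$ of second coordinates then follows the gradient flow of
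$$\tfrac12|s|^2+\sum_{e=(i,j)}\int_0^{s_i-s_j}\partial_2\Gamma_e(t,0)\,dt,\qquad s_0=0.$$
Since $\tilde y$ depends only on $s$, the argument above gives ii).

## V. A Topological Obstruction

The proof has three steps. We first show that any linear coupling reachable without a singularity is the linearization of a network with a unique steady state. We then find a non-contractible loop of such couplings. Finally, we show that no design is stable along the whole loop.

### A. Networks with a Unique Steady State

Fix three agents and a point $v^*$. Put $u^*=U(v^*)$, $y^*=R(v^*)$ and $P=DR(v^*)=\operatorname{diag}(P_1,P_2,P_3)$. We use the complete graph on $\{0,1,2,3\}$.

Fix finitely many vectors $b_j\in\mathbb R^{3d}$, each reading one direction on one edge, so that $b_j^\top y=a_j^\top\zeta_{e_j}$. On each leader edge, the directions $a_j$ form an orthonormal basis. For weights $w_j\ge0$, let
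$$L(w)=\sum_jw_jb_jb_j^\top,\qquad\Phi(w)=I+(L(w)-\mathbf g)P.$$
Then $\Phi(w)$ is the Jacobian of (3) at $v^*$ when $\nabla^2\Gamma(y^*)=L(w)$.

Let $w^0$ equal $g_i$ on the leader edge of agent $i$ and zero on the other edges, so that $L(w^0)=\mathbf g$. Call $w$ *reachable* if it is joined to $w^0$ by a path of nonnegative weights along which $\Phi$ is invertible.

Given nondecreasing scalar functions $\gamma_j$ and a scale $\eta>0$, the formula
$$\nabla\Gamma(y)=-u^*+\eta\sum_jb_j\,\gamma_j\big(b_j^\top(y-y^*)/\eta\big)\tag{6}$$
defines convex edge controllers. The constant term is assigned to the leader edges. Fix a smooth, odd, bounded function $\operatorname{sat}$ with $0\le\operatorname{sat}'\le1$ that is the identity on $[-1,1]$.

**Lemma 2.** *If $w$ is reachable and has positive entries, then some anchored network with $C^\infty$ controllers has $v^*$ as its only steady state and satisfies $\nabla^2\Gamma(y^*)=L(w)$.*

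*Proof.* Invertibility is an open condition. We may therefore take a smooth path $w(\theta)$, $\theta\in[0,1]$, from $w^0$ to $w$ whose entries are positive for $\theta>0$. Choose $c,\Lambda>0$ with $|\Phi(w(\theta))q|\ge c|q|$ for all $q$, and $|w'(\theta)|\le\Lambda$.

Given $\theta_0,\epsilon\in(0,1)$, choose a smooth $\vartheta:[0,\infty)\to[\theta_0,1]$ that equals $1$ near zero, equals $\theta_0$ on $[1,\infty)$, and satisfies $|t\vartheta'(t)|\le\epsilon$. This is possible because $\int_0^1dt/t=\infty$. In (6), take
$$\gamma_j(t)=w_j^0t+\big(w_j(\vartheta(|t|))-w_j^0\big)\operatorname{sat}(t).$$

For $|t|\le1$, we have $\gamma_j'\ge\min_{[\theta_0,1]}w_j-\Lambda\epsilon$. This is positive once $\epsilon$ is small relative to $\theta_0$. For $|t|\ge1$, the slope $\gamma_j'$ is a convex combination of $w_j^0$ and $w_j(\theta_0)$. Hence all slopes are nonnegative, and those on leader edges are bounded away from zero. The network is therefore anchored. It has the steady state $v^*$, and its Hessian at $y^*$ is $L(w)$.

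Let $v^*+\eta q$ be a steady state, and put $t_j=b_j^\top(R(v^*+\eta q)-y^*)/\eta$. Equation (3) becomes
$$q+\sum_jb_j\big(\gamma_j(t_j)-w_j^0t_j\big)=0.\tag{7}$$
The sum is bounded, so $|q|$ is bounded independently of $\eta$. Thus $t_j=b_j^\top Pq+o(1)|q|$ uniformly as $\eta\to0$. In particular, $|t_j|\le C|q|$ for small $\eta$, where $C$ depends only on $P$ and the $b_j$.

Suppose $q\ne0$, and put $\theta=\vartheta(|q|)$. The definitions of $\gamma_j$ and $\vartheta$ give
$$|\gamma_j(t_j)-w_j(\vartheta(|t_j|))t_j|\le\Lambda\theta_0|t_j|$$
and
$$|w_j(\vartheta(|t_j|))-w_j(\theta)|\,|t_j|\le\Lambda\epsilon|t_j|\,\Big|\log\frac{|t_j|}{|q|}\Big|\le\Lambda\epsilon|q|\max_{0<s\le C}s|\log s|.$$
Substituting in (7), we obtain
$$|\Phi(w(\theta))q|\le C'\big(\theta_0+\epsilon+o(1)\big)|q|,$$
where $C'$ is independent of $\theta_0,\epsilon,\eta$. Choose $\theta_0$, then $\epsilon$, then $\eta$ small enough that the coefficient is less than $c$. This is a contradiction, so $q=0$. ∎

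### B. A Non-Contractible Loop of Couplings

We first reduce a non-monotone MIMO relation to a scalar one. In the next definition and lemma, $P$ is the Jacobian of a single agent.

**Definition 5.** A *soft port* of $P$ consists of a unit vector $n$ and a symmetric matrix $Q\succ-gI$ with $Qn=0$, such that $I+tQP$ is invertible for all $t\in[0,1]$ and
$$\beta:=n^\top P(I+QP)^{-1}n\notin[0,1/g].$$

The last condition says that $\beta\neq0$ and $-1/\beta>-g$.

**Lemma 3.** *If $\|2gP-I\|>1$, then $P$ has a soft port.*

*Proof.* By the computation in (2), there is $q$ such that $\delta u=(I-gP)q$ and $\delta y=Pq$ satisfy $\delta u^\top\delta y<0$. The matrix
$$\hat Q=I-\frac{\delta y\,\delta y^\top}{|\delta y|^2}-\frac{\delta u\,\delta u^\top}{\delta u^\top\delta y}$$
is positive definite and maps $\delta y$ to $-\delta u$. Hence $I+(\hat Q-gI)P$ annihilates $q$.

Write $\hat Q-gI=\sum_j\hat\sigma_ja_ja_j^\top$ with orthonormal $a_j$ and $\hat\sigma_j>-g$. Consider
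$$D(\sigma)=\det\Big(I+\sum_j\sigma_ja_ja_j^\top P\Big)$$
on the box in which each $\sigma_j$ lies between $0$ and $\hat\sigma_j$. We have $D(0)=1$ and $D(\hat\sigma)=0$. Let $\sigma$ be a zero of least norm in the box, relabeled so that $\sigma_1\ne0$.

Take $n=a_1$ and $Q=\sum_{j\ge2}\sigma_ja_ja_j^\top$. Minimality shows that $I+tQP$ is invertible for $t\in[0,1]$. Finally, $0=D(\sigma)=(1+\sigma_1\beta)\det(I+QP)$, so $-1/\beta=\sigma_1>-g$. ∎

**Lemma 4.** *Suppose a nondegenerate library violates i). Then we can choose three members, $v^*$ and the $b_j$ so that $\Phi$ is non-contractible along some loop of reachable weights with positive entries.*

*Proof.* Agents 1 and 2 will have soft ports $(n_i,Q_i)$ with values $\beta_i$. On their leader edges we use eigenbases of $Q_i$ containing $n_i$. Put
$$Q=\operatorname{diag}(Q_1,Q_2,0),\qquad Y=P(I+QP)^{-1}=\operatorname{diag}(Y_1,Y_2,P_3).$$
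For $i=1,2$, put $l_i=Y_i^\top n_i$ and $p_i=Y_in_i$. These vectors are nonzero, since $n_i^\top l_i=n_i^\top p_i=\beta_i$. Let $E$ be the $3d\times2$ matrix whose $i$th column is $n_i$ placed in block $i$.

*Step 1: Transfer between the ports.* For a small Laplacian $N$ of edges between agents, define
$$\Phi_c=I+(Q+N)P,\qquad H=E^\top P\Phi_c^{-1}E=E^\top(Y-YNY+YNYNY-\cdots)E.$$
Let $N_a$ consist of the edge $\{1,2\}$ with weight $aa^\top$. For $N=tN_a$,
$$(H_{12},H_{21})=t\big((l_1^\top a)(a^\top p_2),\ (l_2^\top a)(a^\top p_1)\big)+O(t^2).$$
Let $N_{a,a'}$ consist of the edges $\{1,3\}$ and $\{2,3\}$ with weights $aa^\top$ and $a'a'^\top$. For $N=tN_{a,a'}$,
$$(H_{12},H_{21})=t^2\big((l_1^\top a)(a^\top P_3a')(a'^\top p_2),\ (l_2^\top a')(a'^\top P_3a)(a^\top p_1)\big)+O(t^3).$$

*Step 2: Two opposite couplings.* We claim that the agents and two Laplacians $N_\pm$ can be chosen as follows. For all small $t>0$, the pair $(H_{12}/\beta_1,H_{21}/\beta_2)$ has signs $(+,-)$ at $tN_+$ and signs $(-,+)$ at $tN_-$.

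Suppose first that all Jacobians in the library are symmetric. Since i) fails, some $P_1$ has an eigenvalue $\beta_1>1/g_1$, and some $P_2$ has an eigenvalue $\beta_2<0$. Their unit eigenvectors, with $Q_i=0$, are soft ports, and $l_i=p_i$.

Let agent 3 be a copy of agent 2 at the same point. Choose $a$ near $n_2$ so that $(p_1^\top a)(p_2^\top a)\neq0$ and $a^\top P_3a<0$. For $N_a$, the leading terms of $H_{12}$ and $H_{21}$ are equal, while $\beta_1>0>\beta_2$. For $N_{a,a}$, both signs are reversed. These two Laplacians are $N_\pm$ in some order.

Now suppose that some Jacobian is nonsymmetric. Since the library is not monotone, Lemma 3 gives a soft port. Use the same member, point and port for agents 1 and 2, and drop the indices on $l,p$. It suffices to find $P_3,a,a'$ with
$$\Pi=(l^\top a)(p^\top a)(l^\top a')(p^\top a')(a^\top P_3a')(a'^\top P_3a)<0.$$
Indeed, exchanging $a$ and $a'$ exchanges the two leading terms, so $N_{a,a'}$ and $N_{a',a}$ will then do. There are two cases.

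- If $l$ and $p$ are not parallel, use nondegeneracy to choose $P_3$ invertible. Take $a_0\perp l$ with $p^\top a_0\ne0$. Take $a'$ not orthogonal to any of $l$, $p$, $P_3a_0$, $P_3^\top a_0$. Then $\Pi$ changes sign as $a$ crosses $l^\perp$ at $a_0$.
- If they are parallel, then $l=p$. Choose $P_3$ nonsymmetric, and choose $a,a'$ with $a^\top(P_3-P_3^\top)a'\ne0$. Unless $P_3$ is skew-symmetric, we may also require $a^\top P_3a\ne0$. Adding a multiple of $a$ to $a'$, we arrange $a^\top(P_3+P_3^\top)a'=0$. The last two factors of $\Pi$ now have opposite signs. A small perturbation makes $p^\top a$ and $p^\top a'$ nonzero, and then $\Pi<0$.

This proves the claim. We include the edge directions of $N_\pm$ among the $b_j$.

*Step 3: The loop.* Fix a small $\epsilon>0$. Let $N=\epsilon|\sin\phi|N_+$ for $\phi\in[0,\pi]$, and $N=\epsilon|\sin\phi|N_-$ for $\phi\in[\pi,2\pi]$. Put
$$\sigma_i=-\frac{1-\epsilon\cos\phi}{H_{ii}},\qquad\Sigma=\operatorname{diag}(\sigma_1,\sigma_2),\qquad L=\mathbf g+Q+N+E\Sigma E^\top.$$
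Each $\sigma_i$ is close to $-1/\beta_i>-g_i$, so $L=L(w(\phi))$ for a loop of nonnegative weights. Along it,
$$\Phi=(I+E\Sigma E^\top P\Phi_c^{-1})\,\Phi_c.$$
In an orthonormal basis beginning with the columns of $E$, the first factor is
$$\begin{bmatrix}J&*\\0&I\end{bmatrix},\qquad J=I+\Sigma H=\begin{bmatrix}\epsilon\cos\phi&\sigma_1H_{12}\\\sigma_2H_{21}&\epsilon\cos\phi\end{bmatrix}.$$

By Step 2, the entries of $J$ have the same signs as those of $\mathrm{Rot}_\phi$, including the zeros. Every convex combination of $J$ and $\mathrm{Rot}_\phi$ therefore has positive determinant. The block $*$ can be scaled to zero, and $\Phi_c$ stays close to the constant invertible matrix $I+QP$. Hence $\Phi$ is invertible and non-contractible along the loop.

To reach $w(0)$ from $w^0$, first scale $Q$ up from zero, which Definition 5 permits. Then scale $\Sigma$ up from zero. During this second stage $J=(1-t(1-\epsilon))I$ with $t\in[0,1]$, which is invertible. Thus the whole loop is reachable.

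Finally, add a small positive constant to every weight. By compactness, this preserves both reachability and the homotopy class. ∎

### C. Failure of Every Design

*Proof of the last assertion of Theorem 1.* Take the data of Lemma 4 and any design for these three agents. Linearize it at the unique zero of $\mathsf f$ that $\mathsf h$ maps to $(u^*,y^*)$. Let $D_u$ and $D_y$ be the derivatives of $\tilde u$ and $\tilde y$ with respect to $\omega$.

Suppose $w$ has positive entries or equals $w^0$. Formula (6) with $\gamma_j(t)=w_j^0t+(w_j-w_j^0)\operatorname{sat}(t)$ gives an anchored network with steady state $v^*$ and Hessian $L(w)$. By (W), the matrix $D_u+L(w)D_y$ is invertible.

Taking $w=w^0$, we may use $\delta\tilde v=\delta\tilde u+\mathbf g\,\delta\tilde y$ as the input of the linearization. Let $A_0$ and $B_0$ be the resulting state and input matrices, and let $G(s)$ be the transfer matrix to $\delta\tilde y$. By (T), each constant $\delta\tilde v$ gives exactly one equilibrium of the linearization, at which $\delta\tilde y=P\,\delta\tilde v$. Hence $A_0$ is invertible and $G(0)=P$.

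The network $\nabla\Gamma(y)=\mathbf gy-v^*$ has the single steady state $v^*$ and the Jacobian $A_0$. If $A_0$ has a positive real eigenvalue, we are done. Otherwise $G$ is continuous on $[0,\infty]$. Define
$$\Phi_s(w)=I+(L(w)-\mathbf g)G(s).$$
At $s=0$ this is $\Phi(w)$, which is non-contractible along the loop. At $s=\infty$,
$$\Phi_\infty(w)=(D_u+L(w)D_y)(D_u+\mathbf gD_y)^{-1}.$$
This is invertible on the convex set of all positive weights, so it is contractible along the loop. Consequently $\Phi_s(w)q=0$ for some $s\in(0,\infty)$, some $w$ on the loop, and some $q\ne0$.

The signal $\delta\xi=(sI-A_0)^{-1}B_0qe^{st}$ solves the linearized closed loop with coupling $L(w)$. It is nonzero, since otherwise $\Phi_\infty(w)q=0$. Thus $s$ is a closed-loop eigenvalue for every anchored network with steady state $v^*$ and Hessian $L(w)$ there. By Lemma 2, one such network has no other steady state. ∎

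## VI. Implementation by a Linear Filter

For a physical agent, consider the compensator
$$\tau\dot v=\tilde u-u,\qquad u=v-gy,\qquad\tilde y=y+r(\tilde u-u).\tag{8}$$
It realizes the dynamic input-output transformation
$$\begin{bmatrix}\tilde u\\\tilde y\end{bmatrix}=\left(I+\tau s\begin{bmatrix}1\\r\end{bmatrix}\begin{bmatrix}1&g\end{bmatrix}\right)\begin{bmatrix}u\\y\end{bmatrix},$$
which is the identity at $s=0$.

**Theorem 2.** *Consider finitely many agent models that satisfy Assumption 1 and are all strictly of one type, with a common $\alpha$. Choose $r_i=1/g_i$ for monotone type, $r=\alpha/2$ for potential type, and $r=2/(\alpha\min_ig_i)$ for flow type. There is $\tau_0$, depending only on $\alpha$ and the constants in Assumption 1, such that the following holds for all $\tau>\tau_0$, all graphs, and all convex $C^1$ functions $\Gamma_e$.*

*i) For monotone type, there is a unique equilibrium, and it attracts every trajectory.*

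*ii) For potential type, every bounded trajectory approaches the set of equilibria. All trajectories are bounded if the cost of (OPP) is coercive. An isolated equilibrium is asymptotically stable if and only if it is a local minimizer of (OPP).*

*iii) For flow type, the same holds with (OFP) in place of (OPP).*

*Proof.* Put $\varepsilon=y-R(v)$ and $z=y-ru$, and let $\ell$ be valid in (1) for all the models. The coupling equation is $\tilde y+r\nabla\Gamma(\tilde y)=z$. Its solution is unique and Lipschitz in $z$, so the closed loop is locally Lipschitz.

*Monotone type.* The map $R$ is a bi-Lipschitz bijection, and $k^{-1}$ is strongly monotone by (2). Hence (3) has exactly one solution. Take increments from it, and put $\Theta=2gR(v)-v$. For each agent,
$$\begin{aligned}4g\,\Delta\tilde u^\top\Delta\tilde y&=|\Delta v+2\tau\dot v|^2-|\Delta\Theta+2g\varepsilon|^2\\&\ge\alpha|\Delta v|^2+2\tau\frac d{dt}|\Delta v|^2+4\tau^2|\dot v|^2-\frac{4g^2}\alpha|\varepsilon|^2.\end{aligned}$$
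Here we used $|\Delta\Theta|\le(1-\alpha)|\Delta v|$ and $|a+b|^2\le|a|^2/(1-\alpha)+|b|^2/\alpha$.

Divide by $g_i$, sum over the agents, integrate, and apply (1). If $\tau^2>\ell^2\max_ig_i^2/\alpha$, then $v$ is bounded and $\Delta v,\dot v\in L_2$. Hence $\Delta v\to0$, and $x$ converges by Lemma 1.

*Potential and flow types.* Let $\Gamma_r(z)=\min_y\{\Gamma(y)+|y-z|^2/(2r)\}$. Its gradient is $1/r$-Lipschitz, and $\tilde u=-\nabla\Gamma_r(z)$. Put $Z(v)=R(v)-rU(v)$. Since $u=U-\mathbf g\varepsilon$ and $z=Z+(I+r\mathbf g)\varepsilon$, we have
$$U+\nabla\Gamma_r(Z)=-\tau\dot v+\delta,\qquad|\delta|\le C_1|\varepsilon|,\tag{9}$$
where $C_1=2\max_ig_i+1/r$. The left side vanishes exactly at the solutions of (3).

The matrix $DZ=DR-r(I-\mathbf gDR)$ is symmetric. Our choice of $r$ gives $DZ\succeq(\alpha/2)I$ for potential type, and $DZ\preceq-I/\min_ig_i$ for flow type. Let $W=DZ$ in the first case and $W=-DZ$ in the second. Then $mI\preceq W\preceq MI$, with $m,M>0$ independent of the network.

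Define the forward-backward envelope [17] in the two cases by
$$\begin{aligned}V(v)&=\min_y\Big\{\Gamma(y)+\hat K^\star+U^\top(y-R)+\tfrac1{2r}|y-R|^2\Big\}=\hat K^\star-\tfrac r2|U|^2+\Gamma_r(Z),\\V(v)&=\min_u\Big\{\Gamma^\star(-u)+\hat K+R^\top(u-U)+\tfrac r2|u-U|^2\Big\}=-\hat K^\star+\tfrac r2|U|^2-\Gamma_r(Z).\end{aligned}$$
In both cases $\nabla V=W(U+\nabla\Gamma_r(Z))$. By (9),
$$\dot V\le-\tau m|\dot v|^2+\tfrac12MC_1\big(\ell|\dot v|^2+|\varepsilon|^2/\ell\big).$$
Integrating and using (1), we obtain
$$V(v(T))+(\tau m-MC_1\ell)\int_0^T|\dot v|^2\le V(v(0))+\tfrac12MC_1\ell\,|x(0)-\chi(v(0))|^2.\tag{10}$$

Take $\tau_0=MC_1\ell/m$. Along a bounded trajectory, (10) and (1) show that $\dot v$ and $x-\chi(v)$ lie in $L_2$. Both are uniformly continuous, so they tend to zero. Hence all limit points are equilibria.

It remains to compare $V$ with the cost $F$ of (OPP) or (OFP). Let $p(v)$ denote $R(v)$ or $U(v)$, respectively. Let $\bar p(v)$ be the minimizer in the definition of $V$. It is continuous, and it equals $p(v)$ at steady states.

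For potential type, $\nabla^2K^\star=(DR)^{-1}-\mathbf g\preceq I/(2r)$. For flow type, $\nabla^2K=DR\,(I-\mathbf gDR)^{-1}\preceq rI/2$. Taylor's theorem therefore gives $c>0$ with
$$F(\bar p)+c|\bar p-p|^2\le V\le F(p).\tag{11}$$
If $F$ is coercive, then so is $V$. In that case (10) bounds $v$, and Lemma 1 bounds $x$.

By (11), a steady state locally minimizes $F$ exactly when it locally minimizes $V$. If it is also isolated, the minimum of $V$ is strict. Then (10) and Lemma 1 give stability, and the convergence proved above gives attractivity.

If it is not a local minimizer, start at an arbitrarily close point $(\chi(v),v)$ with a smaller value of $V$. By (10), this trajectory does not converge to the equilibrium. ∎

## VII. Case Studies

### A. An Output-Short Agent Coupled to an Input-Short Agent

For the relations $k_1,k_2$ of Example 1, every local design already fails on two agents with linear controllers. Consider
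$$\tilde u_1=-(1-\epsilon)\tilde y_1+c\tilde y_2,\qquad\tilde u_2=-(1+\epsilon)\tilde y_2+c\tilde y_1,\qquad\epsilon=\kappa c^2.$$
The edge between the agents has weight $c$, and the leader edges have weights $1\mp\epsilon-c$. We fix $\kappa\in\mathbb R$ and take $c>0$ small.

*The steady state is unique.* With $a=\mathrm y_1$ and $b=\mathrm u_2$, the equations are
$$a^3-\epsilon a=c(b^3-b),\qquad(1+\epsilon)b^3-\epsilon b=ca.$$
They force $a^2+b^2=O(c)$. At a nonzero solution both $a$ and $b$ are nonzero, so
$$(a^2-\epsilon)\big((1+\epsilon)b^2-\epsilon\big)=c^2(b^2-1).$$
The left side is at least $-O(c^3)$, and the right side is at most $-c^2/2$. Hence zero is the only steady state.

*It is unstable for a suitable $\kappa$.* By (T), the linearized designs have admittances $\delta\tilde u_i=Y_i(s)\delta\tilde y_i$ that are analytic near zero, with $Y_i(0)=-1$. By (W), $Y_i\not\equiv-1$. Write
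$$\psi_1=Y_1+1=\alpha_1s^{m_1}+\cdots,\qquad\psi_2=-(Y_2+1)=\alpha_2s^{m_2}+\cdots,$$
with $\alpha_i\ne0$ and $m_i\ge1$. Small roots of $(\psi_1-\epsilon)(\psi_2-\epsilon)+c^2=0$ are closed-loop eigenvalues.

Put $m=m_1+m_2$ and $s=c^{2/m}z$. After division by $c^2$, the equation tends to $\alpha_1\alpha_2z^m+1=0$ as $c\to0$. This has a root with positive real part unless $m=2$ and $\alpha_1\alpha_2>0$. In that remaining case, expansion about the simple imaginary roots gives
$$\operatorname{Re}s=\Big(\kappa\,\frac{\alpha_1+\alpha_2}{2\alpha_1\alpha_2}+C\Big)c^2+O(c^3),$$
with $C$ independent of $\kappa$. A suitable $\kappa$ makes this positive for small $c$.

### B. Agents with Non-Convex Potentials and Lag

The gradient agents studied in [5] have the relation $\mathrm u=\varphi'(\mathrm y)$, where $\varphi(y)=2.5(1-\cos y)+0.05y^2$. The transformation used there makes $\varphi$ convex. With $g=3$, the map $R=(\varphi'+3\,\mathrm{Id})^{-1}$ is Lipschitz and satisfies $R'\ge1/5.6$. The relation is thus strictly of potential type.

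Consider an agent with the same relation but different dynamics:
$$\dot x=Ax+B(u+3y),\qquad y=R(Cx),$$
where $(A,B,C)$ is a minimal realization of $(s+1)^{-3}$. For large $b$, a quadratic Lyapunov function for $A$ satisfies
$$\dot S\le-|\Delta x|^2-|\Delta y|^2+b^2|\Delta u+3\Delta y|^2.$$
Dividing by $6b^2$ verifies Assumption 1 with $g=3$, $\nu=-1/6$ and $\rho=-3/2+1/(6b^2)$.

Join two uncompensated agents by a linear edge of weight $c$. At the origin, their difference mode satisfies $(s+1)^3+(2c-3)/5.6=0$. So the global minimizer of (OPP) is unstable for $c>23.9$.

By Theorem 2, one filter (8) works for every graph and all nonnegative linear edge weights. All trajectories are bounded and approach critical points of $\sum_i\varphi(y_i)+\Gamma(y)$. Every local minimizer that is an isolated critical point is asymptotically stable.

## VIII. Conclusions

We classified the nondegenerate libraries of resolvable relations for which a smooth compensator can drive all anchored networks to their original steady states. They are the monotone, potential and flow libraries. For all others, a topological obstruction defeats every such compensator, so it must give up either convergence or the steady states. In the strict cases, a linear filter achieves both for strictly dissipative agents. It remains open to treat dynamic edge controllers and non-resolvable relations, and to decide in general when linear edge controllers suffice for the obstruction.

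## Appendix: Proof of Lemma 1

Substitute $u=v-gy$ in Assumption 1. The coefficient of $|y-\mathrm y|^2$ becomes $-(g+\rho+\nu g^2)<0$. By Young's inequality, there are $c_4,c_5>0$ with
$$\dot S\le-c_3|x-\mathrm x|^2-c_4|y-\mathrm y|^2+c_5|v-\mathrm v|^2.\tag{12}$$
This gives input-to-state stability, and exponential stability for $v\equiv\mathrm v$. In particular, the state Jacobian at each equilibrium is Hurwitz.

Evaluate (12) along a second equilibrium, where $\dot S=0$. It follows that equilibrium states and outputs are single-valued Lipschitz functions of $\mathrm v$. The set of $\mathrm v$ admitting an equilibrium is therefore closed. It is open by the implicit function theorem, and nonempty by assumption. Hence it is all of $\mathbb R^d$, and $\chi,R$ are $C^1$.

To prove (1), divide $[0,T]$ into intervals $I_j$ of length $T_0$, the last possibly shorter, with left endpoints $t_j$. Put
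$$e_j=|x(t_j)-\chi(v(t_j))|^2,\qquad E_j=\int_{I_j}|\dot v|^2.$$
On $I_j$ we have $|v-v(t_j)|^2\le T_0E_j$. Apply (12) with $\mathrm v=v(t_j)$, and use the Lipschitz bounds on $\chi$ and $R$. For $t\in I_j$, this gives
$$|x(t)-\chi(v(t))|^2\le\frac{2c_2}{c_1}\exp\Big(-\frac{c_3}{c_2}(t-t_j)\Big)e_j+CE_j.$$
Integrating (12) over $I_j$ similarly gives
$$\int_{I_j}\big(|x-\chi(v)|^2+|y-R(v)|^2\big)\le C(e_j+E_j).$$
Here $C$ depends only on $T_0$ and the constants of the agent.

Choose $T_0$ so large that the first estimate gives $e_{j+1}\le\frac12e_j+CE_j$. Then $\sum_je_j\le2e_0+2C\sum_jE_j$, and summing the second estimate proves (1). If $\dot v\to0$, then $E_j\to0$. The recursion gives $e_j\to0$, and the first estimate gives $x-\chi(v)\to0$. ∎
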